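# A de Finetti theorem for proportional hazards models with dependent baselines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian models for survival data from several centres are usually justified by partial exchangeability. That justification is lost once each subject carries its own covariates, and this paper provides a replacement. Consider infinitely many subjects in each centre, with no tied lifetimes. Suppose that, for any two subjects of the same centre and given all other lifetimes, which of the two fails first is independent of when that failure occurs, and that the corresponding odds are uniformly bounded. We prove that the lifetimes are then conditionally independent and follow a stratified proportional hazards model, with random relative risks and random, possibly dependent, baselines. No exchangeability is assumed. In a single centre whose odds are only almost surely bounded, the one further possibility is that subjects form finite families with exponential conditional distributions. When the relative risks are prescribed, we find a necessary and sufficient condition on them for the representation to hold. Finally, in a cohort of $n$ subjects with prescribed and uniformly comparable risks, a typical group of $k=o(\sqrt n)$ subjects is close in total variation to a mixture of proportional hazards models. This range of $k$ cannot be enlarged.

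KEYWORDS: Bayesian nonparametrics; Cox model; de Finetti's theorem; Dependent processes; Partial exchangeability.

## 1 Introduction

Nonparametric priors for hazard rates go back to Dykstra and Laud (1981). For homogeneous data their use rests on de Finetti's theorem: exchangeability, a judgement about observable lifetimes, forces the existence of a random distribution given which the lifetimes are independent. For data from several experiments the same role is played by partial exchangeability (de Finetti, 1938). On this basis Lijoi and Nipoti (2014) model the hazards of different groups as mixtures of dependent completely random measures. They close by proposing, for multicentre studies, a Cox (1972) model within each centre, with their dependent hazards as baselines. Camerlenghi et al. (2021) develop hierarchical mixture hazards that also accommodate covariates.

With this step the original justification disappears. If all subjects have different covariates, no two lifetimes are exchangeable. Treating the covariates as random and the pairs as exchangeable leads to an arbitrary regression model, with no common baseline. It is therefore natural to ask which judgement about the lifetimes forces the existence of the random baselines on which these priors are placed.

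We show that a judgement about pairs suffices. Take two subjects of the same centre and suppose that all other lifetimes are known. The condition is that *learning when the first of the two fails does not change the odds on which one it is*. If each centre is infinite, there are no ties and the odds are uniformly bounded, this condition yields conditional independence, one baseline for each centre, and the relative risks. The case of even odds strengthens de Finetti's theorem for data without ties.

The closest earlier work concerns variables that are assumed to be independent. For these, independence between the time and the cause of the first failure characterizes proportional hazards (Armitage, 1959; Allen, 1963); see Vila and Almeida (2026) for recent extensions. For finitely many dependent variables it only gives proportional cause-specific hazards (Kochar and Proschan, 1991), and the joint law remains largely free. Our result is that infinitely many such conditions produce the independence.

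Theorems of de Finetti type are known for parametric life distributions (Barlow and Mendel, 1992), for linear models (Diaconis et al., 1992), under approximate exchangeability of nearby covariate values (Campbell et al., 2023), and for weighted exchangeable sequences (Barber et al., 2024). The last of these requires the density ratio of any two subjects to be known up to a constant. Under proportional hazards that ratio involves the unknown baseline. A closer relative in spirit is the characterization of doubly stochastic Poisson processes by thinning (Mecke, 1968). We know of no earlier representation theorem for the Cox model with an unspecified baseline.

Section 2 describes the model and Section 3 introduces the pairwise odds. Section 4 contains the main result. Section 5 treats prescribed relative risks, in infinite and in finite cohorts. Section 6 gives examples and Section 7 discusses limitations. Proofs are collected in the Appendix.

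## 2 Proportional hazards with random baselines

Let $I$ be a countable set of subjects, divided into $\gamma\ge1$ infinite centres, and let $\ell(i)$ be the centre of subject $i$. The lifetimes $X_i$ take values in $(0,\infty)$. **Throughout the paper we assume that there are no ties**, that is, $\mathbb P[X_i=X_j]=0$ for distinct subjects of the same centre.

For a finite set $A\subset I$ write $X_{-A}=(X_k)_{k\notin A}$ and $\mathcal F_{-A}=\sigma(X_{-A})$, with abbreviations such as $\mathcal F_{-i}$ and $\mathcal F_{-ij}$. The tail $\sigma$-algebra is $\mathcal T=\bigcap_A\mathcal F_{-A}$. All $\sigma$-algebras are completed. A $\mathcal T$-measurable quantity can be recovered from the data after any finite number of subjects has been discarded, so it plays the role of a parameter.

A *baseline* is a function $H(t)=-\log G(t,\infty)$, where $G$ is a non-atomic probability measure on $(0,\infty)$. The model of interest is

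$$
\mathbb P[X_i>t_i,\ i\in A]=\mathbb E\exp\Big(-\sum_{i\in A}\tilde r_i\,\tilde H_{\ell(i)}(t_i)\Big)\qquad\text{for all finite }A\subset I, \tag{1}
$$

where the baselines $\tilde H_1,\dots,\tilde H_\gamma$ and the relative risks $\tilde r_i>0$ are random, with an arbitrary joint law. Survival curves of different centres may cross. The choice $\tilde r_i\equiv1$ gives partial exchangeability, and $\tilde r_i=\exp(\theta^\top x_i)$ gives the Bayesian stratified Cox model.

## 3 Pairwise odds

DEFINITION 1. Let $i\ne j$ belong to the same centre. A measurable function $\rho_{ij}(u)=\rho_{ij}(u,X_{-ij})$ with values in $(0,\infty)$ gives the *odds* of $i$ against $j$ if

$$
\mathbb P[X_i<X_j\mid X_i\wedge X_j=u,\ X_{-ij}]=\frac{\rho_{ij}(u)}{1+\rho_{ij}(u)} .
$$

We take $\rho_{ji}=1/\rho_{ij}$. The odds are *time-free* if they do not depend on $u$.

Equivalently, for every non-negative measurable $g$,

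$$
\mathbb E\big[g(X_i,X_{-ij});\,X_i<X_j\big]=\mathbb E\big[g(X_j,X_{-ij})\,\rho_{ij}(X_j);\,X_j<X_i\big]. \tag{2}
$$

Time-free odds mean that the event $\{X_i<X_j\}$ and the time $X_i\wedge X_j$ are conditionally independent given $X_{-ij}$. Such odds may still depend on the other lifetimes in any way. Nothing is assumed about the later of the two failures, or about pairs from different centres. We write

$$
K=\sup_{i,j,u}\rho_{ij}(u),
$$

where the supremum is over pairs in the same centre.

In model (1), given the baselines, the risks and $X_{-ij}$, the left side of (2) equals $\tilde r_i\int g\,e^{-(\tilde r_i+\tilde r_j)\tilde H}d\tilde H$. Hence $\rho_{ij}=\tilde r_i/\tilde r_j$ whenever this ratio is $\mathcal F_{-ij}$-measurable, in particular when it is non-random.

REMARK 1. For non-random odds $r_i/r_j$, condition (2) concerns only the finite-dimensional distributions. If their survival functions $\bar F$ are continuously differentiable, it reads $r_i^{-1}\partial_i\bar F=r_j^{-1}\partial_j\bar F$ on the hyperplane $t_i=t_j$. In a finite cohort this is a weak restriction. For example, let a fair coin decide which of two subjects fails at time 1, and let the survivor fail at time 2 if it is the first subject and at time 3 otherwise. The odds are even, but the pair is not exchangeable. $\square$

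## 4 Characterization of the model

Our main result is the following.

THEOREM 1. *For lifetimes without ties in $\gamma$ infinite centres, the following are equivalent.*

*(i) The odds are time-free, and $K$ is bounded by a finite $\mathcal T$-measurable random variable, for instance by a constant.*

*(ii) There are $\mathcal T$-measurable baselines $\tilde H_1,\dots,\tilde H_\gamma$ and $\mathcal T$-measurable risks $\tilde r_i>0$, whose ratios within centres are almost surely bounded, such that for all finite $A$*

$$
\mathbb P[X_i>t_i,\ i\in A\mid\mathcal T]=\prod_{i\in A}\exp\big(-\tilde r_i\,\tilde H_{\ell(i)}(t_i)\big). \tag{3}
$$

*In this case $\rho_{ij}=\tilde r_i/\tilde r_j$, and the representation is unique up to one scale factor for each centre.*

Condition (i) mentions no parameter and no symmetry. It allows the odds of one pair to depend on the lifetime of a third subject, and part of the conclusion is that they cannot. The joint law of the baselines and risks in (3) is the prior.

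Taking $\rho_{ij}\equiv1$ gives the next statement. Its "only if" part follows by transposing $X_i$ and $X_j$.

COROLLARY 1. *Lifetimes without ties in $\gamma$ infinite centres are partially exchangeable if and only if all pairs within a centre have even odds.*

The argument also covers time-varying effects, and hence non-proportional hazards within a centre.

PROPOSITION 1. *Suppose that $K$ is bounded by a finite $\mathcal T$-measurable random variable and that $\rho_{ij}(u)=\alpha_{ij}(u)\,b_{ij}(X_{-ij})$, where $\alpha_{ij}$ is a $\mathcal T$-measurable positive random function. Then the lifetimes are independent given $\mathcal T$. Their cumulative hazards have the form $\int_0^t\lambda_i\,dH_{\ell(i)}$, with $\mathcal T$-measurable baselines $H_\ell$ and functions $\lambda_i$, and $\lambda_i/\lambda_j$ is a version of $\rho_{ij}$.*

It matters in Theorem 1 that the bound on $K$ does not depend on individual lifetimes. Without this requirement a new kind of dependence appears, which can be described completely for one centre. Let $e_s$ denote the elementary symmetric polynomial of degree $s$.

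THEOREM 2. *Let $\gamma=1$, and suppose that the odds are time-free and $K<\infty$ almost surely. Then there are a $\mathcal T$-measurable baseline $\tilde H$ and a $\mathcal T$-measurable partition of $I$ into finite families with the following property. Given $\mathcal T$, the families are independent, and for each family $A$ the vector $(\tilde H(X_i))_{i\in A}$ has density proportional to*

$$
\exp\Big(-\sum_{s=1}^{|A|}c_{A,s}\,e_s(y)\Big),\qquad y\in(0,\infty)^A, \tag{4}
$$

*with $\mathcal T$-measurable coefficients $c_{A,s}\ge0$. Conversely, every law of this form has time-free odds.*

Families of size one give (3). The densities (4) are the symmetric members of the class with exponential conditionals studied by Besag (1974) and Arnold and Strauss (1988).

## 5 Prescribed relative risks

We now fix numbers $r_i>0$ and assume $\rho_{ij}=r_i/r_j$. This corresponds to working conditionally on the regression coefficient. Write $r(A)=\sum_{i\in A}r_i$.

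### 5.1 Infinite cohorts

Here boundedness can be replaced by an exact condition. For a given centre, let $R_n$ be the infimum of $r(A)$ over its subsets of size $n$, and set $1/0=\infty$.

THEOREM 3. *The following are equivalent.*

*(i) Every law without ties and with odds $r_i/r_j$ has the form (1), with $\tilde r_i=r_i$.*

*(ii) In every centre,*

$$
\sum_i r_i=\infty\qquad\text{and}\qquad\sum_{n\ge1}\frac1{R_n}=\infty . \tag{5}
$$

*When (5) holds, the law of $(\tilde H_1,\dots,\tilde H_\gamma)$ in (1) is unique.*

For $r_i=i^{-\alpha}$ the representation holds exactly when $0\le\alpha\le1$. For $r_i=\log^\alpha(i+1)$ it holds exactly when $\alpha\le1$. In the boundary case $r_i=\log(i+1)$, only finitely many subjects are alive when the baseline reaches the value 2. The rest of the baseline cannot then be learned from the data, yet the prior exists and is unique. The proof therefore cannot apply a law of large numbers to a typical realization. It conditions instead on rare failure orders, under which a group of subjects acts as an accurate clock.

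### 5.2 Finite cohorts

Consider one centre with $n$ subjects. For a subset $F$, define the estimator of Breslow (1972) from the remaining subjects,

$$
\hat H(t)=\sum_{j\notin F:\ X_j\le t}\frac1{r(\{l\notin F:X_l\ge X_j\})}. \tag{6}
$$

Let $P_F^*$ be the law on $(0,\infty]^F$ with survival function $\mathbb E\exp(-\sum_{i\in F}r_i\hat H(t_i))$. It is a mixture of proportional hazards models whose cumulative hazards are step functions. Let $d_F$ be the total variation distance between $P_F^*$ and the law of $(X_i)_{i\in F}$.

THEOREM 4. *Let $X_1,\dots,X_n$ have no ties and odds $r_i/r_j$, with $1\le r_i\le\kappa$. Let $|F|=k<n$, and let $N_i$ and $N_i'$ be the numbers of subjects inside and outside $F$ whose lifetime is at least $X_i$. Then*

$$
d_F\le11\kappa^2\,\mathbb E\sum_{i\in F}\frac{N_i}{N_i'+1}. \tag{7}
$$

*Consequently,*

$$
\binom nk^{-1}\sum_{|F|=k}d_F\le11\kappa^2\,\frac{k(2k+\log n)}{n-k+1}. \tag{8}
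$$

For fixed $\kappa$, the bound (8) vanishes when $k=o(\sqrt n)$. This is the range that Diaconis and Freedman (1980) obtain under full exchangeability, and their example shows that it cannot be enlarged. Indeed, a uniform random permutation of $\{1,\dots,n\}$ has even odds, and any $k$ of its terms are distinct elements of that set. Under a mixture of i.i.d. laws this event has probability at most $\prod_{l<k}(1-l/n)$.

## 6 Illustrations

### 6.1 The Cox model with dependent mixture hazards

Lijoi and Nipoti (2014) take

$$
\tilde H_\ell(t)=\int_0^t\!\!\int k(s;y)\,(\mu_0+\mu_\ell)(dy)\,ds,
$$

with independent completely random measures $\mu_0,\dots,\mu_\gamma$ such that $\tilde H_\ell(\infty)=\infty$. Let $\tilde r_i=\exp(\theta^\top x_i)$, with bounded covariates $x_i\in\mathbb R^p$ and any prior on $\theta$. Suppose there are $p$ sequences of disjoint within-centre pairs whose covariate differences converge to linearly independent vectors $v_1,\dots,v_p$.

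Given $\theta$, the outcomes of disjoint pairs are independent. Their frequency along the $m$th sequence therefore converges to $1/(1+e^{-\theta^\top v_m})$. Thus $\theta$ is $\mathcal T$-measurable, the odds are $\exp(\theta^\top(x_i-x_j))$, and condition (i) of Theorem 1 holds. The same reasoning applies to any other prior on the baselines.

### 6.2 Two examples on the hypotheses

Let $(X_1,X_2)$ have density proportional to $e^{-x-y-xy}$, and let all other lifetimes be independent unit exponentials. Then $\rho_{12}=1$, $\rho_{1j}=1+X_2$ and $\rho_{2j}=1+X_1$ for $j\ge3$, and the remaining pairs have even odds. The odds are time-free and $K<\infty$. However, $\mathcal T$ is trivial and $X_1,X_2$ are dependent, so (3) fails. This is the simplest family in Theorem 2.

Next, let all survivors have hazard 1 until subject 1 fails, and hazard 2 afterwards. Given the past and a failure at time $u$, all subjects at risk are equally likely to be the one who fails. This is the property behind the partial likelihood of Cox (1972), with equal risks. Yet $X_1$ and $X_2$ have different laws. Hence Corollary 1 would be false if Definition 1 conditioned only on the past of the other subjects.

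## 7 Concluding remarks

For infinite centres without ties, bounded time-free odds play the part for the stratified proportional hazards model that partial exchangeability plays for the multi-sample model. Like de Finetti's theorem, the result does not select a prior. It also leaves open how the risks depend on the covariates, so that the log-linear form is an additional judgement.

Some restrictions should be kept in mind. Ties are excluded, so the discrete random distributions generated by Dirichlet or beta process priors are not covered. The hypothesis of Theorem 1 conditions on infinitely many lifetimes, and our finite version requires prescribed risks. We also do not know whether the term $\log n$ in (8) is necessary.

## Appendix

### A Consequences of bounded odds

In this section we assume only that $K<\infty$ almost surely. Limits as $j\to\infty$ refer to a fixed enumeration of $I$. If $Z$ is integrable and $\mathcal F_{-i}$-measurable, then

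$$
\mathbb E[Z\mid\mathcal F_{-ij}]\to Z\quad\text{in }L^1, \tag{A.1}
$$

because $Z$ can be approximated by functions of finitely many lifetimes other than $X_i$.

LEMMA A.1. *Each centre has a $\mathcal T$-measurable baseline $H=-\log G(\cdot,\infty)$ such that, for each of its subjects,*

$$
S_i(t):=\mathbb P[X_i>t\mid\mathcal F_{-i}]=\exp\Big(-\int_0^t\lambda_i\,dH\Big),
$$

*where $\lambda_i$ is an $\mathcal F_{-i}$-measurable random function with values in $[K^{-1},K]$.*

PROOF. *Step 1: a limiting empirical measure.* Let $(a_m)$ be dense in the unit ball of $C[0,\infty]$. The vectors $(2^{-m}a_m(X_j))_{m\ge1}$, for $j$ in the centre, are bounded in the Hilbert space $L^2(\mathbb P;\ell^2)$. By the Banach–Saks theorem, a subsequence has Cesàro means that converge in norm. A subsequence of these means converges almost surely.

Hence there are non-random finite subsets $J_n$ of the centre, with $|J_n|\to\infty$, whose empirical measures converge weakly on $[0,\infty]$ almost surely. Call the limit $G$. It is unchanged when finitely many subjects are removed, so it is $\mathcal T$-measurable.

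*Step 2: $G$ has no atoms.* Fix $\kappa\ge1$ and put $\eta=\mathbb P[K>\kappa]$. Fix distinct subjects $i,k$ of the centre. Let $J=J_n\setminus\{i,k\}$, $m=|J|$ and $N(u)=\#\{j\in J:X_j\ge u\}$. When $X_j\ge u$, the values $N(v)$ for $v\le u$ are determined by $X_{-kj}$. We may therefore use them in the function $g$ of (2) for the pair $(k,j)$.

Take $g=\mathbb 1\{N(u)=l\}$ and sum (2) over $j\in J$. The $l$th last failure in $J$ precedes $X_k$ exactly when $N(X_k)<l$. Thus

$$
l\,\mathbb P[N(X_k)=l]\ge\kappa^{-1}\big(\mathbb P[N(X_k)<l]-\eta\big),\qquad1\le l\le m.
$$

The numbers $b_l=\mathbb P[N(X_k)<l]-\eta$ satisfy $b_{l+1}\ge(1+(\kappa l)^{-1})b_l$ and $b_{m+1}\le1$. For $0<\delta<1$ it follows that, as $n\to\infty$,

$$
\mathbb P[N(X_k)<\delta m]\le\eta+\delta^{1/\kappa}+o(1). \tag{A.2}
$$

Now take $g=\mathbb 1\{X_i<u,\ N(X_i)=l',\ N(u)=l,\ \rho_{kj}(u)\le\kappa\}$ and sum over $j\in J$ again. Only one $j$ has $N(X_j)=l$, so

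$$
l\,\mathbb P[X_i<X_k,\ N(X_i)=l',\ N(X_k)=l,\ K\le\kappa]\le\kappa\,\mathbb P[N(X_i)=l'].
$$

Divide by $l$ and sum over $l\ge\delta m$ and $0\le l'-l<\varepsilon m$. Together with (A.2) this gives

$$
\mathbb P[X_i<X_k,\ N(X_i)-N(X_k)<\varepsilon m]\le2\eta+\delta^{1/\kappa}+\kappa\varepsilon/\delta+o(1).
$$

Let $\omega(\varepsilon)$ be the infimum of $2\eta+\delta^{1/\kappa}+\kappa\varepsilon/\delta$ over $\kappa$ and $\delta$. Then $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. The portmanteau theorem for closed sets and Fatou's lemma yield

$$
\mathbb P\big[X_i<X_k,\ G[X_i,X_k]<\varepsilon\big]\le\omega(\varepsilon)\qquad\text{for all }i\neq k. \tag{A.3}
$$

Let $w$ be the mass of the largest atom of $G$, located at $c\in[0,\infty]$. Choose an interval $U$, open in $[0,\infty]$ and containing $c$, with $G(U\setminus\{c\})<\varepsilon$. At most one lifetime of the centre equals $c$. So a fraction at least $w/2-o(1)$ of the lifetimes in $J_n$ lie in $U$ strictly on one side of $c$. The fraction of pairs in $J_n^2$ for which the event in (A.3) occurs then has lower limit at least $w^2/8$. By Fatou's lemma, $\mathbb E\,w^2\le8\,\omega(\varepsilon)$ for every $\varepsilon$. Hence $w=0$.

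*Step 3: comparison of hazards.* Put $K_{ij}=\sup_u\max\{\rho_{ij}(u),\rho_{ji}(u)\}$ and $K_i=\sup_jK_{ij}\le K$. These are measurable for the completed $\sigma$-algebras $\mathcal F_{-ij}$ and $\mathcal F_{-i}$, respectively. Let $B\in\mathcal F_{-i}$ be contained in $\{K_i\le\kappa\}$. Then $f_j=\mathbb P[B\mid\mathcal F_{-ij}]$ vanishes outside $\{K_{ij}\le\kappa\}$, and $f_j\to\mathbb 1_B$ in $L^1$ by (A.1).

Apply (2) with $g=f_j\,a(u)$, where $a\ge0$ is continuous on $[0,\infty]$. Average over $j\in J_n\setminus\{i\}$ and let $n\to\infty$. Since $G$ has no atoms, we find that each of

$$
\mathbb E\big[\mathbb 1_B\,a(X_i)\,G(X_i,\infty)\big]\qquad\text{and}\qquad\mathbb E\Big[\mathbb 1_B\int_0^{X_i}a\,dG\Big]
$$

is at most $\kappa$ times the other. Let $\nu_i$ be the law of $X_i$ given $\mathcal F_{-i}$. As $B$, $a$ and $\kappa$ are arbitrary, almost surely

$$
K_i^{-1}S_i(u)\,G(du)\le G(u,\infty)\,\nu_i(du)\le K_i\,S_i(u)\,G(du).
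$$

So $\nu_i(du)=\lambda_i(u)S_i(u)\,dH(u)$ on $\{H<\infty\}$, with $K_i^{-1}\le\lambda_i\le K_i$. Solving this equation gives the stated formula on $\{H<\infty\}$. The formula shows that $S_i\to0$ as $H\to\infty$, so it holds everywhere. $\square$

Write $G_k$ for the measure $G$ of the centre of $k$. Let $p_k$ and $p_{k|j}$ be the densities of $X_k$ with respect to $G_k$, given $\mathcal F_{-k}$ and $\mathcal F_{-kj}$ respectively. Put

$$
\beta_{kj}=\mathbb E\int|p_k-p_{k|j}|\,dG_k .
$$

In the next lemma the subjects may belong to different centres.

LEMMA A.2. *(a) For finite $A$, the law of $(X_k)_{k\in A}$ given $\mathcal F_{-A}$ is equivalent to $\prod_{k\in A}G_k$.*

*(b) A random variable that is $\mathcal F_{-k}$-measurable for every $k$ is $\mathcal T$-measurable.*

*(c) $\beta_{kj}=\beta_{jk}$, and $\beta_{kj}\to0$ as $j\to\infty$ for fixed $k$.*

PROOF. (a) By Lemma A.1, $\nu_k$ is equivalent to $G_k$. Since $G_k$ is $\mathcal T$-measurable, the same holds for the law of $X_k$ given $\mathcal F_{-A'}$, for any finite $A'\ni k$. The claim follows by successive conditioning.

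(b) Fix $X_{-A}$. By (a), for each $k\in A$ the variable agrees, almost everywhere for the product measure, with a function that does not involve $x_k$. It is therefore almost everywhere constant. Thus it is $\mathcal F_{-A}$-measurable for every $A$.

(c) Let $q$ be the density of $(X_k,X_j)$ given $\mathcal F_{-kj}$. Then

$$
\beta_{kj}=\mathbb E\iint|q(u,v)-p_{k|j}(u)\,p_{j|k}(v)|\,G_k(du)\,G_j(dv), \tag{A.4}
$$

which is symmetric in $k$ and $j$. Under the measure $\mathbb P(d\omega)G_k(du)$, the function $p_{k|j}$ is the conditional expectation of $p_k$ given $(u,X_{-kj})$. Moreover, $p_k$ can be approximated in $L^1$ by functions of $u$ and finitely many lifetimes other than $X_k$. The convergence follows as in (A.1). $\square$

### B Proof of Theorem 1 and Proposition 1

In Steps 1 to 3 we assume only that $K<\infty$ almost surely and that $\rho_{ij}(u)=\alpha_{ij}(u)b_{ij}$ as in Proposition 1. Time-free odds correspond to $\alpha_{ij}\equiv1$.

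*Step 1: odds and hazards.* Fix $i$, let $G$ and $H$ belong to its centre, and put $M=\mathbb P(d\omega)G(du)$. Let $j\to\infty$ within that centre. If $q$ is the density of $(X_i,X_j)$ given $\mathcal F_{-ij}$, then (2) says that, $M$-almost everywhere,

$$
\int_{v>u}q(u,v)\,G(dv)=\rho_{ij}(u)\int_{v>u}q(v,u)\,G(dv).
$$

In each integral replace $q$ by the product of its marginals, using (A.4), and then replace those marginals by $p_i$ and $p_j$. This shows that the two integrals are within $3\beta_{ij}$ of $p_iS_j$ and $p_jS_i$ in $L^1(M)$. Since $\rho_{ij}\le K$ and $p_i=\lambda_iS_ie^H$,

$$
e^HS_iS_j\,(\lambda_i-\rho_{ij}\lambda_j)\to0\quad\text{in }M\text{-measure}.
$$

As $S_iS_j\ge e^{-2KH}$, we obtain

$$
\lambda_i-\rho_{ij}\lambda_j\to0\quad\text{in }M\text{-measure}. \tag{B.1}
$$

*Step 2: the shape of each hazard is $\mathcal T$-measurable.* Let $k$ be any subject of any centre. Let $S_{j|k}$ be the survival function with density $p_{j|k}$, and put $\lambda_{j|k}=e^{-H}p_{j|k}/S_{j|k}$. This function is $\mathcal F_{-k}$-measurable. By Lemma A.2(c), $p_j-p_{j|k}\to0$ and $S_j-S_{j|k}\to0$ in $M$-measure. With the bounds of Lemma A.1, this gives $\lambda_j-\lambda_{j|k}\to0$ in $M$-measure.

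Use (B.1) at two times $u$ and $v$. The factor $b_{ij}$ cancels, and

$$
\frac{\lambda_i(v)}{\lambda_i(u)}=\lim_{j\to\infty}\frac{\alpha_{ij}(v)\,\lambda_{j|k}(v)}{\alpha_{ij}(u)\,\lambda_{j|k}(u)} \tag{B.2}
$$

in measure for $\mathbb P(d\omega)G(du)G(dv)$. Define

$$
\tilde r_i=\int\lambda_i\,dG\in[K^{-1},K],\qquad\Lambda_i(t)=\frac1{\tilde r_i}\int_0^t\lambda_i\,dH .
$$

By (B.2), the ratio $\lambda_i(v)/\lambda_i(u)$ has an $\mathcal F_{-k}$-measurable version. Integrating it over $v$ shows that $\Lambda_i$ is $\mathcal F_{-k}$-measurable. This holds for every $k$, so $\Lambda_i$ is $\mathcal T$-measurable by Lemma A.2(b). If the odds are time-free, the right side of (B.2) is the same for all $i$ in the centre, and so is $\Lambda_i$. We then call it $\tilde H_{\ell(i)}$.

*Step 3: exponential conditionals.* Put $Y_i=\Lambda_i(X_i)$. Given $\mathcal T$, the variables $X_i$ and $Y_i$ determine each other almost surely. Given $\mathcal F_{-i}$, the variable $Y_i$ is exponential with rate $\tilde r_i$.

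By Lemma A.2(a), for finite $A$ the vector $Y_A$ has a positive density on $(0,\infty)^A$ given $\mathcal F_{-A}$. Its logarithm is almost everywhere affine in each coordinate separately. Interpolate linearly in one coordinate after another, between two values chosen outside the exceptional sets given by Fubini's theorem. This shows, as in Arnold and Strauss (1988), that the density is proportional to $e^{-\Phi_A}$, where $\Phi_A$ is a polynomial of degree at most one in each variable. We take its constant term to be zero. Its coefficients are $\mathcal F_{-A}$-measurable, and $\tilde r_i=\partial_i\Phi_A(Y_A)$ for $i\in A$. In particular,

$$
\Phi_{\{i,k\}}=ay_i+by_k+cy_iy_k,\qquad\tilde r_i=a+cY_k, \tag{B.3}
$$

with $\mathcal F_{-ik}$-measurable $a$, $b$ and $c$.

*Step 4: independence.* Suppose now that $K\le K'$, with $K'$ finite and $\mathcal T$-measurable. Then $0<a+cY_k\le K'$. Given $\mathcal F_{-ik}$, the quantities $a$, $c$ and $K'$ are fixed, while $Y_k$ has unbounded support. Hence $c=0$.

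So $\tilde r_i$ is $\mathcal F_{-k}$-measurable for every $k$, and therefore $\mathcal T$-measurable. It follows that $S_i=\exp(-\tilde r_i\Lambda_i)$ is $\mathcal T$-measurable. Since $\mathcal T\subset\mathcal F_{-i}$, each $X_i$ is independent of all the other lifetimes given $\mathcal T$. The lifetimes are thus mutually independent given $\mathcal T$.

For such lifetimes, a direct evaluation of both sides of (2) shows that the odds are the ratios of the hazards. This proves Proposition 1 and both implications of Theorem 1. Finally, the law of $X_i$ given $\mathcal T$ determines the product $\tilde r_i\tilde H_{\ell(i)}$, which gives the uniqueness. $\square$

### C Proof of Theorem 2

Steps 1 to 3 above apply, with $Y_i=\tilde H(X_i)$. By (B.3), the odds of $i$ against $k$ at $Y_i\wedge Y_k=u$ equal $(a+cu)/(b+cu)$. They are time-free, so $c(a-b)=0$. Say that $i$ and $k$ are *linked* if $c\ne0$.

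For a finite set $A$ containing $i$ and $k$, we have $c=\partial_i\partial_k\Phi_A(Y_A)$. A non-zero polynomial vanishes only on a null set. So $i$ and $k$ are linked, almost surely, exactly when the polynomial $\partial_i\partial_k\Phi_A$ is not identically zero. This event belongs to $\mathcal F_{-A}$ for every such $A$, and hence to $\mathcal T$. Define the families as the connected components of the resulting graph.

If $i$ and $k$ are linked, then $a=b$. Transposing $Y_i$ and $Y_k$ then preserves the conditional law given $\mathcal F_{-ik}$, and hence the conditional law given $\mathcal T$. The latter is therefore invariant under finite permutations within a family.

Suppose that a family is infinite. Apply de Finetti's theorem to it, conditionally on $\mathcal T$ and on the lifetimes outside it. Its directing measure can be recovered after any two members are removed. So any two members are independent given all other lifetimes, which contradicts $c\ne0$ for a linked pair. Hence all families are finite.

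Fix a finite set $A$, and work on the event in $\mathcal T$ that $A$ is a family. For $k\notin A$, no monomial of $\Phi_{A\cup\{k\}}$ contains $y_k$ together with another variable. The coefficients of $\Phi_A$ are therefore $\mathcal F_{-k}$-measurable for every $k$, and so $\mathcal T$-measurable. Thus $Y_A$ is independent of the other lifetimes given $\mathcal T$.

Being symmetric, $\Phi_A$ is a linear combination of the polynomials $e_s$. The polynomial $\partial_i\Phi_A$ is non-negative on $[0,\infty)^A$. Letting the variables of one of its monomials tend to infinity, with the others equal to zero, shows that each coefficient is non-negative. This proves (4).

For the converse, two members of one family have even odds by symmetry. Two members of different families are independent given the other lifetimes, with cumulative hazards proportional to $\tilde H$. $\square$

### D Proof of Theorem 3

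Let $\xi_i$ denote independent exponential variables with rates $r_i$. Their order has the distribution of Luce (1959) and Plackett (1975).

LEMMA D.1. *Suppose the odds are $r_i/r_j$, and let $A$ be a finite subset of a centre. The order of $(X_i)_{i\in A}$ is independent of $X_{-A}$ and has the same law as the order of $(\xi_i)_{i\in A}$.*

PROOF. Fix distinct subjects $i_1,\dots,i_l,i,j$ of $A$, with $l\ge0$. In (2), let $g$ be a non-negative function of $X_{-A}$ times the indicator that $X_{i_1}<\dots<X_{i_l}<u$ and that all unlisted members of $A$ survive $u$. This shows that, given $X_{-A}$ and the identities and order of the first $l$ failures, the next one is $i$ or $j$ with probabilities in the ratio $r_i:r_j$. These ratios determine the law of the order, and they are the same for the exponential variables. $\square$

Applying the lemma repeatedly, the orders of finite sets in different centres are mutually independent, and jointly independent of all remaining lifetimes.

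#### D.1 Sufficiency and uniqueness

Assume (5). Fix $n$, a centre, and a finite set of subjects to be avoided. We can list other subjects $j_1,j_2,\dots$ of the centre so that the sums $w_m=r_{j_1}+\dots+r_{j_m}$ satisfy $w_{m_0}\ge n^2$ for some $m_0$, and $\sum_m1/w_m=\infty$. There are two cases.

- If infinitely many risks lie below some constant, begin with a finite set of total risk at least $n^2$ and continue with such subjects.
- Otherwise $r_i\to\infty$. List the available subjects by increasing risk. Then $w_m\le R_{m+k}$, where $k$ is the number of subjects avoided.

Let $N$ be the first index with $\sum_{m=m_0}^N1/w_m\ge n$. We call $C=\{j_1,\dots,j_N\}$ a *clock of order $n$*, and define

$$
O_C=\{X_{j_N}<\dots<X_{j_1}\},\qquad H_C(t)=\sum_{m\le N:\ X_{j_m}\le t}\frac1{w_m}.
$$

Suppose for a moment that the lifetimes are the $\xi_i$. Given $O_C$, the successive spacings of the clock are independent exponentials with rates $w_N,\dots,w_1$. Those with index $m\ge m_0$ have means at most $n^{-2}$, total mean in $[n,n+1]$ and total variance at most $(n+1)/n^2$. By Kolmogorov's inequality,

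$$
\sup_{t\le n-1}|H_C(t)-t|\to0\quad\text{in probability, given }O_C. \tag{D.1}
$$

We return to the given lifetimes, and write the argument for one centre. Take finite sets $F_n\uparrow I$, and two clocks $C_n,D_n$ of order $n$, with the three sets disjoint. Let $\mathbb P_n$ be the law conditioned on $O_{C_n}\cap O_{D_n}$. Lemma D.1 gives three facts under $\mathbb P_n$.

1. The law of $(X_i)_{i\in F_n}$ is unchanged. This uses the lemma for $A=C_n\cup D_n$.
2. The vector $(H_{C_n}(X_i))_{i\in F_n}$ is independent of $H_{D_n}$. This uses $A=F_n\cup C_n$, since the vector is a function of the order of that set.
3. For each fixed finite $F$, the vector $(H_{C_n}(X_i),H_{D_n}(X_i))_{i\in F}$ converges in law to $(\xi_i,\xi_i)_{i\in F}$. Indeed it is a function of the order of $F\cup C_n\cup D_n$, so its law can be computed with exponential lifetimes, where (D.1) applies.

Regard $G_n=1-\exp(-H_{D_n})$ as the distribution function of a probability measure on $[0,\infty]$. The triple $(G_n,(X_i)_i,(G_n(X_i))_i)$ takes values in a compact metrizable space. Let $(G,(X_i)_i,(U_i)_i)$ be a limit in law along a subsequence.

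By the three facts, $(X_i)$ has the original law, and the variables $-\log(1-U_i)$ are independent exponentials with rates $r_i$, independent of $G$. The relation $G(x-)\le v\le G(x)$ defines a closed set of triples $(G,x,v)$, so it holds for $(G,X_i,U_i)$. It determines $x$ for all but countably many $v$. Hence $X_i=G^{-1}(U_i)$ almost surely.

Given $G$, the lifetimes are therefore independent, with survival functions $(1-G)^{r_i}$. There are no ties, so $G$ has no atoms. This is (1) with $\tilde H=-\log(1-G)$.

For uniqueness, consider any representation (1), realized so that $\tilde H(X_i)=\xi_i$ with the $\xi_i$ independent of $\tilde H$. Conditioning on $O_{D_n}$ does not change the law of $\tilde H$. By (D.1), under this conditioning $e^{-H_{D_n}}-e^{-\tilde H}\to0$ uniformly, in probability. So the law of $\tilde H$ is determined by that of the lifetimes.

With several centres, use two clocks in each and condition on all their orders. By the remark after Lemma D.1, the three facts hold jointly over centres. The same limit then gives existence and uniqueness of the joint law of the baselines.

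#### D.2 Necessity

It suffices to give a counterexample in one centre, taking the other centres to be independent of it with exponential lifetimes. Under (1) with non-random risks, for $s<t$ with $\mathbb P[X_1>s,X_2>s]>0$,

$$
\operatorname{Cov}\big(\mathbb 1\{X_1>t\},\mathbb 1\{X_2>t\}\mid X_1>s,\ X_2>s\big)\ge0, \tag{D.2}
$$

because this is the covariance of two decreasing functions of $\tilde H(t)-\tilde H(s)$.

*The case $\sum_ir_i<\infty$.* Choose one subject with probability proportional to its risk, and let it fail at a uniform time in $(0,1)$. Put $X_i=1+\xi_i$ for all others. Identity (2) holds separately for first failures before and after time 1. However, subjects 1 and 2 cannot both fail before time 1, although each can. So (D.2) fails for $s=0$ and $t=1$.

*The case $\sum_n1/R_n<\infty$.* Now $r_i\to\infty$, and we number the subjects by increasing risk. Since $R_n\le nr_n$, the series $\sum1/(nr_n)$ converges. Its terms with index between $\sqrt n$ and $n$ show that $r_n/\log n\to\infty$. Hence $\sum e^{-r_n}<\infty$.

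Let $P_h$ be the law of independent lifetimes with hazard rates $r_ih$, and let $P_1$ correspond to $h\equiv1$. If $h=1$ on $[0,1]$, only finitely many subjects survive time 1. If, moreover, $h=1/2$ on a set $J\subset(1,\infty)$ and $h=1$ elsewhere, then

$$
\frac{dP_h}{dP_1}=2^{-\#\{i:X_i\in J\}}\exp\Big(\frac12\int_Jr(\{i:X_i>u\})\,du\Big). \tag{D.3}
$$

Put $d_{-1}=1$ and $d_k=6\cdot2^k/R_{2^k}+2^{-k}$ for $k\ge0$. By Cauchy condensation, $L=2\sum_{k\ge-1}d_k$ is finite. Let $\mathcal U_k$ be the collection of intervals $(1+md_k,\,1+(m+1)d_k)$, for integers $m\ge0$, that lie in $[1,1+L]$. For $U\in\mathcal U_k$, let $h_U$ equal $1/2$ on $U\cup(1+L,\infty)$ and 1 elsewhere. Set $q_{-1}=1$ and $q_k=\exp(-2^k)$ for $k\ge0$, and define

$$
Q=\sum_{k\ge-1}q_k\sum_{U\in\mathcal U_k}P_{h_U}.
$$

The total mass $q$ of $Q$ is finite because $|\mathcal U_k|\le2^kL$ for $k\ge0$. It exceeds 1 because $|\mathcal U_{-1}|\ge2$.

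We claim that $Q\ge P_1$. Given a realization, divide $[1,1+L]$ into periods. Period $k\ge0$ is the time during which the number of survivors lies in $[2^k,2^{k+1})$, and period $-1$ is the time during which there are none. The lengths add up to $L$. So some period $k$ has length at least $2d_k$, and it contains an interval $U\in\mathcal U_k$. If $k=-1$, the ratio (D.3) for $h_U$ equals 1. If $k\ge0$, it is at least

$$
2^{-2^{k+1}}\exp(d_kR_{2^k}/2)\ge\exp\big((3-2\log2)2^k\big)\ge1/q_k .
$$

This proves the claim.

Consequently $P^*=(Q-P_1)/(q-1)$ is a probability measure without ties. It has odds $r_i/r_j$, because (2) is linear in the law when the odds are fixed.

Let $s=1+L$. The event $\{X_1>s,X_2>s\}$ has positive probability under $P^*$, since $h_U\le1$ and $q>1$. Given this event, the residual lifetimes of the two subjects have law $aP_{1/2}+(1-a)P_1$ for some $a>1$, where $P_{1/2}$ corresponds to $h\equiv1/2$. For $t=s+1$ the covariance in (D.2) equals

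$$
a(1-a)\,(e^{-r_1/2}-e^{-r_1})(e^{-r_2/2}-e^{-r_2})<0 .
$$

So $P^*$ is not of the form (1). $\square$

### E Proof of Theorem 4

We pass from $P_F^*$ to the true law one failure at a time, in the manner of the Duhamel identity for product integrals (Gill and Johansen, 1990).

For $B\subset F^c$, let $\hat H^B$ be the estimator (6) computed from the subjects in $B$ alone. Let $\pi_i^B$ be the law on $(0,\infty]$ with survival function $\exp(-r_i\hat H^B)$. Write $B-j$ for $B\setminus\{j\}$, and $\|\cdot\|$ for total variation distance.

*Step 1: deleting one subject.* For $l\in B$ let $w_l=r(\{m\in B:X_m\ge X_l\})$. Deleting $j$ removes the jump of $\hat H^B$ at $X_j$, multiplies the jump at each earlier $X_l$ by $w_l/(w_l-r_j)$, and leaves later jumps unchanged. Couple the two laws jump by jump, using $1-e^{-cx}\le c(1-e^{-x})$ for $c\ge1$. This gives

$$
\|\pi_i^B-\pi_i^{B-j}\|\le\pi_i^B\{X_j\}+\sum_{l\in B:\,X_l<X_j}\pi_i^B\{X_l\}\,\frac{r_j}{w_l-r_j}.
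$$

If $m$ subjects of $B$ fail after $l$, then $w_l-r_j\ge m$ for each of them. The sum of the right side over $j\in B$ is therefore at most $1+\kappa$. For non-empty $B$ it follows that

$$
\sum_{j\in B}\frac{r_j}{r(B)}\,\|\pi_i^B-\pi_i^{B-j}\|\le\frac{2\kappa^2}{|B|}. \tag{E.1}
$$

*Step 2: a telescoping sum.* Fix a measurable $f:(0,\infty]^F\to[0,1]$. For $A\subset F$ define

$$
V(A,B)=\int f(X_{F\setminus A},y_A)\prod_{i\in A}\pi_i^B(dy_i).
$$

For $i\in A$, let $W_i(u,A,B)$ be the change in $V(A,B)$ when $\pi_i^B$ is replaced by the point mass at $u$. Then $|W_i|\le1$.

Let $A$ and $B$ be the sets at risk inside and outside $F$. As time passes, $V(A,B)$ moves from $V(F,F^c)$, whose mean is $\int f\,dP_F^*$, to $f(X_F)$. When $i\in A$ fails at time $u$, the increment is $W_i(u,A,B)$.

When $j\in B$ fails at time $u$, put $a_i=r_i/r(B)$ and $a=r(A)/r(B)$. Then $\pi_i^B=(1-e^{-a_i})\delta_u+e^{-a_i}\pi_i^{B-j}$. Under the product of these laws, coordinate $i$ alone equals $u$ with probability between $a_i(1-a)$ and $a_i$. Two or more coordinates equal $u$ with probability at most $a^2/2$. So the increment is

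$$
-\sum_{i\in A}\frac{r_i}{r(B)}\,W_i(u,A,B-j)+e,\qquad|e|\le\tfrac32a^2 . \tag{E.2}
$$

*Step 3: cancellation.* Let $i\in F$ and $j\notin F$. At $u=X_i\wedge X_j$, the risk sets $A,B$ and the quantity $W_i(u,A,B-j)$ are functions of $u$ and $X_{-ij}$. Apply (2) with the bounded function $g=W_i(u,A,B-j)/r(B)$, multiply by $r_j$, and sum over $i$ and $j$. The main terms in (E.2), summed over all failures outside $F$, are then seen to have the same expectation as

$$
-\sum_{i\in F}\ \sum_{j\in B}\frac{r_j}{r(B)}\,W_i(X_i,A,B-j),
$$

where $A$ and $B$ now denote the risk sets at $X_i$. Likewise, the choice $g=r(A)/r(B)^2$ shows that the expected sum of the terms $a^2$ equals $\mathbb E\sum_{i\in F}\mathbb 1\{B\ne\emptyset\}\,r(A)/r(B)$. Therefore

$$
\Big|\mathbb Ef(X_F)-\int f\,dP^*_F\Big|\le\mathbb E\sum_{i\in F}\bigg\{\Big|W_i(X_i,A,B)-\sum_{j\in B}\frac{r_j}{r(B)}W_i(X_i,A,B-j)\Big|+\frac{3\,r(A)}{2\,r(B)}\mathbb 1\{B\neq\emptyset\}\bigg\}.
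$$

If $B$ is empty, the term in braces is at most 1. Otherwise, note that

$$
|W_i(u,A,B)-W_i(u,A,B-j)|\le2\sum_{l\in A}\|\pi_l^B-\pi_l^{B-j}\| .
$$

By (E.1), the term in braces is then at most $(4\kappa^2+3\kappa/2)|A|/|B|$. In both cases it is at most $11\kappa^2|A|/(|B|+1)$, which proves (7).

*Step 4: averaging.* Let $F$ be a uniform subset of size $k$, independent of the lifetimes, and put $m=n-k+1$. For the $s$th last member of $F$ to fail, $N_i=s$. The count $N_i'$ is binomial with $n-k$ trials and a success probability $p$ drawn from the $\mathrm{Beta}(s,k-s+1)$ law. Given $p$, the mean of $1/(N_i'+1)$ is at most $\min\{1,1/(mp)\}$.

For $s\ge2$ we have $\mathbb E[1/p]=k/(s-1)$, so that member contributes at most $2k/m$ to the expectation in (7). For $s=1$ the density of $p$ is at most $k$, and the contribution is at most $k(1+\log m)/m$. The total is at most $k(2k+\log n)/m$, which gives (8). $\square$
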